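\documentclass[3p]{elsarticle}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,mathtools}
\usepackage[hidelinks]{hyperref}

\DeclareMathOperator{\posi}{posi}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\V}{\mathscr{V}}
\newcommand{\Q}{\mathscr{Q}}
\newcommand{\OO}{\mathcal{O}}
\newcommand{\Ass}{\mathcal{A}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\NN}{\mathcal{N}}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{myexp}[theorem]{Running Example}
\newtheorem*{appprop}{Proposition A.1}

\begin{document}

\begin{frontmatter}
\title{Representing and extending coherent choice functions: A short proof by minimal transversals}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
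We give short, self-contained proofs of the two theorems behind the algorithm of Decadt, Erreygers and De Bock for extending choice assessments. One characterises the natural extension. The other says that a choice function comes from a set of preference orders exactly when it satisfies five axioms. Its existing proof depends on a representation theorem of De Bock and De Cooman. We replace that theorem, and the theory needed to prove it, by one observation: a minimal set of options that meets every desirable option set is a convex cone. Both proofs work in any ordered real vector space.
\end{abstract}
\end{frontmatter}

\section{Introduction}\label{sec:intro}

A decision-maker who has a single probability model can rank her options by expected utility. One who entertains several models, or several preference orders, can still discard the options that are suboptimal under all of them. Coherent choice functions describe this kind of behaviour \cite{seidenfeld,dbdc18,dbdc19}, and Decadt, Erreygers and De Bock \cite{source} use them to compute what past choices imply about future ones.

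Their paper contains two theorems. The first \cite[Theorem~3.14]{source} reduces the evaluation of the natural extension to a question about cones, and leads to their algorithms. The second \cite[Theorem~A.1]{source} justifies their notion of coherence: the choice functions that come from sets of preference orders are those that satisfy five axioms $\mathrm{R}_0$--$\mathrm{R}_4$. The second is much the deeper. It is derived from the representation theorem of De Bock and De Cooman \cite[Theorem~9]{dbdc19}, which goes back to \cite{dbdc18} and has since been studied for abstract closure operators \cite{things} and in terms of filters \cite{logic,cm}.

We prove both theorems from the definitions and in full generality. The only outside result in the proofs is Zorn's lemma. For the first theorem the gain is modest: the ingredients are standard, and we only remove a detour. For the second we take a different route. De Bock and De Cooman enlarge a whole choice model until it comes from one order, and must show that coherence survives the enlargement. We keep the choice model fixed and shrink a set of options that has no algebraic structure to preserve. Once this set is minimal, a single application of $\mathrm{R}_3$ shows that it is a cone, and this cone defines the order we need.

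Section~\ref{sec:choice} fixes the definitions, and Section~\ref{sec:natext} deals with the natural extension. Section~\ref{sec:axioms} contains the main argument and a comparison with earlier proofs, after which Section~\ref{sec:conc} concludes. The appendix shows that the second theorem cannot be proved without some form of the axiom of choice.

\section{Choice functions}\label{sec:choice}

Let $\V$ be a real vector space, whose elements we call options. A \emph{strict vector order} on $\V$ is an irreflexive and transitive relation that is preserved by translations and by multiplication with positive scalars. We fix one such order $<$ and write $\V_{>0}\coloneqq\{v\in\V\colon 0<v\}$. The setting of \cite{source}, a space of real functions with the pointwise order, is a special case. A \emph{preference order} is a strict vector order $\prec$ that extends $<$, and $\mathbb{O}$ denotes the set of all of them.

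Let $\Q$ be the set of non-empty finite subsets of $\V$. A \emph{choice function} is a map $C\colon\Q\to\Q$ with $C(A)\subseteq A$ for all $A\in\Q$. Its \emph{rejection function} is given by $R_C(A)\coloneqq A\setminus C(A)$. For ${\prec}\in\mathbb{O}$, $\OO\subseteq\mathbb{O}$ and $A\in\Q$, put
\[
C_\prec(A)\coloneqq\{u\in A\colon(\forall a\in A)\,u\not\prec a\}
\quad\text{and}\quad
C_\OO(A)\coloneqq\bigcup_{{\prec}\in\OO}C_\prec(A).
\]
A $\prec$-increasing sequence cannot repeat an element. Hence, if we start anywhere in the finite set $A$ and move upwards for as long as possible, we end in $C_\prec(A)$. In particular, $C_\OO$ is a choice function whenever $\OO\neq\emptyset$.

\begin{definition}
A choice function is \emph{coherent} if it equals $C_\OO$ for some non-empty $\OO\subseteq\mathbb{O}$.
\end{definition}

We will use the familiar description of orders by cones. Here a \emph{cone} is any subset of $\V$ that is closed under addition and multiplication with positive scalars; it may be empty and need not contain $0$. The smallest cone that includes $S\subseteq\V$ is the set $\posi(S)$ of all non-empty finite sums of positive multiples of elements of $S$. A \emph{coherent set of desirable options}, or coherent cone for short, is a cone that includes $\V_{>0}$ and does not contain $0$.

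If $\prec$ is a preference order, then $G_\prec\coloneqq\{v\in\V\colon0\prec v\}$ is a coherent cone: $0\prec v$ and $0\prec w$ give $0\prec v\prec v+w$, and the other conditions are immediate. Conversely, a coherent cone $G$ defines a preference order by $u\prec_G v\Leftrightarrow v-u\in G$. Transitivity follows from $w-u=(w-v)+(v-u)$, the other conditions are again immediate, and $G_{\prec_G}=G$. Finally, with $A-u\coloneqq\{a-u\colon a\in A\}$, translation invariance gives
\begin{equation}\label{eq:cone}
u\in C_\prec(A)\iff(A-u)\cap G_\prec=\emptyset
\qquad\text{for all $A\in\Q$ and $u\in A$.}
\end{equation}
Both proofs below look for a coherent cone that misses $A-u$. Since $0\in A-u$, the condition that the cone should not contain $0$ will take care of itself.

\begin{myexp}\label{ex:one}
Take $\V=\R^2$ with the pointwise order, and let $C$ be the choice function of the two lexicographic orders, whose cones are $G_i\coloneqq\{v\colon v_i>0\}\cup\V_{>0}$ for $i=1,2$. With $a\coloneqq(1,-1)$, the option $0$ is rejected from $\{0,a,-a\}$, although it is chosen from both $\{0,a\}$ and $\{0,-a\}$. A rejection therefore tells us that some option is better, without telling us which one.\hfill$\lozenge$
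\end{myexp}

\section{Consistency and the natural extension}\label{sec:natext}

\subsection{Generators}

A \emph{(disjunctive) generator} is an arbitrary set $\G$ of subsets of $\V$. It determines the set of orders
\[
\mathbf{O}(\G)\coloneqq\{{\prec}\in\mathbb{O}\colon(\exists G\in\G)\,G\subseteq G_\prec\}
\]
and the operator $C^\G\coloneqq C_{\mathbf{O}(\G)}$. If $\mathbf{O}(\G)\neq\emptyset$, then $\G$ is called \emph{consistent} and $C^\G$ is its \emph{natural extension}. With $\NN(G)\coloneqq\posi(G\cup\V_{>0})$, the first theorem reads as follows.

\begin{theorem}[{\cite[Theorem~3.14]{source}}]\label{th:natext}
Let $\G$ be a generator, $A\in\Q$ and $u\in A$. Then $u\in C^\G(A)$ if and only if $(A-u)\cap\NN(G)=\emptyset$ for some $G\in\G$.
\end{theorem}
\begin{proof}
Suppose that $u\in C_\prec(A)$, where $G\subseteq G_\prec$ and $G\in\G$. The cone $G_\prec$ includes $G\cup\V_{>0}$, hence also $\NN(G)$, and it misses $A-u$ by \eqref{eq:cone}.

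Conversely, suppose that $G\in\G$ and that $\NN(G)$ misses $A-u$. Then $0\notin\NN(G)$, so the cone $\NN(G)$ is coherent. Its order belongs to $\mathbf{O}(\G)$ and chooses $u$ from $A$ by \eqref{eq:cone}.
\end{proof}

The case $A=\{0\}$ shows that $\G$ is consistent exactly when $0\notin\NN(G)$ for some $G\in\G$. The cone $\NN(G)$ is the usual natural extension of a set of desirable options; see for instance \cite{vancamp}. The proof in \cite{source} first derives a consistency criterion from \cite[Theorem~2]{vancamp}, and then treats consistent and inconsistent $G$ separately. As we have just seen, neither step is needed.

\subsection{Choice assessments}

An \emph{assessment} $\Ass$ is a set of pairs $(V,W)$ of disjoint finite option sets with $V\neq\emptyset$. A choice function $C$ agrees with it if $C(V\cup W)\subseteq V$ for all these pairs. Let $\mathbb{O}(\Ass)$ consist of the preference orders $\prec$ for which $C_\prec$ agrees with $\Ass$. A coherent $C_\OO$ agrees with $\Ass$ exactly when $\OO\subseteq\mathbb{O}(\Ass)$. So if any coherent choice function agrees with $\Ass$, in which case $\Ass$ is called consistent, then $C_\Ass\coloneqq C_{\mathbb{O}(\Ass)}$ is the one that rejects the least. It is the natural extension of $\Ass$.

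To connect this with generators, let $\HH_\Ass\coloneqq\{V-w\colon(V,W)\in\Ass,\ w\in W\}$, and let $\G_\Ass$ consist of the sets obtained by selecting one option from each member of $\HH_\Ass$. The following notion is convenient here, and will be central in Section~\ref{sec:axioms}.

\begin{definition}
A \emph{transversal} of a family $K\subseteq\Q$ is a subset of $\V$ that meets every member of $K$.
\end{definition}

\begin{corollary}\label{cor:ass}
Let $\Ass$ be an assessment, $A\in\Q$ and $u\in A$. Then $u\in C_\Ass(A)$ if and only if $(A-u)\cap\NN(G)=\emptyset$ for some $G\in\G_\Ass$.
\end{corollary}
\begin{proof}
Let ${\prec}\in\mathbb{O}(\Ass)$, $(V,W)\in\Ass$ and $w\in W$. Moving upwards from $w$ in $V\cup W$, we end at some $v\in V$, and $w\prec v$ because $w\notin V$. So $G_\prec$ is a transversal of $\HH_\Ass$. Conversely, if $G_\prec$ is such a transversal, then each such $w$ is dominated by an option in $V$, so ${\prec}\in\mathbb{O}(\Ass)$. The transversals of $\HH_\Ass$ are the supersets of the members of $\G_\Ass$, by the axiom of choice if $\Ass$ is infinite. Hence $\mathbb{O}(\Ass)=\mathbf{O}(\G_\Ass)$, and Theorem~\ref{th:natext} applies.
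\end{proof}

For $G=\{g_1,\dots,g_m\}$, collecting the terms from $\V_{>0}$ shows that $v\in\NN(G)$ exactly when $0<v$, or $\sum_j\lambda_jg_j\leq v$ for some $\lambda_j\geq0$ that are not all zero. This is the feasibility test that the algorithms in \cite{source} carry out.

\section{Equivalence of axioms}\label{sec:axioms}

We now come to the main argument. For $A,B\in\Q$, a \emph{combination} of $A$ and $B$ is a set of the form
\[
\{f(v,w)\colon v\in A,\ w\in B\},
\quad\text{where } f(v,w)\in\posi(\{v,w\})\text{ for all $v\in A$ and $w\in B$.}
\]
Thus $f(v,w)=\lambda v+\mu w$, with coefficients $\lambda,\mu\geq0$ that are not both zero and may depend on $(v,w)$. In this terminology, the axioms of \cite{dbdc19,source} for a rejection function $R$ require that, for all $A,B\in\Q$:
\begin{enumerate}
\item[$\mathrm{R}_0$.] for $u\in A$, we have $u\in R(A)$ if and only if $0\in R(A-u)$;
\item[$\mathrm{R}_1$.] $R(A)\neq A$;
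\item[$\mathrm{R}_2$.] $0\in R(\{0,v\})$ for all $v\in\V_{>0}$;
\item[$\mathrm{R}_3$.] if $0\in R(A\cup\{0\})$ and $0\in R(B\cup\{0\})$, then $0\in R(F\cup\{0\})$ for every combination $F$ of $A$ and $B$;
\item[$\mathrm{R}_4$.] if $A\subseteq B$, then $R(A)\subseteq R(B)$.
\end{enumerate}

\begin{theorem}[{\cite[Theorem~A.1]{source}}]\label{th:main}
For any choice function $C$, coherence of $C$ is equivalent to $R_C$ satisfying $\mathrm{R}_0$--$\mathrm{R}_4$.
\end{theorem}

\subsection{From minimal transversals to preference orders}

The proof needs one lemma.

\begin{lemma}\label{lem:key}
Suppose that $K\subseteq\Q$ contains every combination of $A$ and $B$ whenever $A,B\in K$. Then every transversal $T$ of $K$ includes a transversal that is a cone.
\end{lemma}
\begin{proof}
The intersection of a non-empty chain of transversals is a transversal. Indeed, their intersections with a given $B\in K$ form a chain of non-empty subsets of the finite set $B$, and this chain has a smallest member. By Zorn's lemma, $T$ therefore includes a minimal transversal $G$.

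Take $a,b\in G$, not necessarily distinct, and $c\in\posi(\{a,b\})$. Neither $G\setminus\{a\}$ nor $G\setminus\{b\}$ is a transversal, so there are $A,B\in K$ with $A\cap G=\{a\}$ and $B\cap G=\{b\}$. Combine $A$ and $B$ by
\[
f(v,w)\coloneqq
\begin{cases}
v&\text{if }v\neq a,\\
w&\text{if }v=a\text{ and }w\neq b,\\
c&\text{if }v=a\text{ and }w=b.
\end{cases}
\]
This combination belongs to $K$, so it meets $G$. The values in the first two cases lie outside $G$. Hence $c\in G$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
Write $R\coloneqq R_C$, and suppose first that $R$ satisfies the axioms. Let
\[
K\coloneqq\{B\in\Q\colon0\in R(B\cup\{0\})\}
\quad\text{and}\quad
\OO\coloneqq\{{\prec}\in\mathbb{O}\colon G_\prec\text{ is a transversal of }K\}.
\]
We show that $C=C_\OO$, which by $\mathrm{R}_1$ also implies that $\OO\neq\emptyset$. Fix $A\in\Q$ and $u\in A$. Since $0\in A-u$, axiom $\mathrm{R}_0$ says that $u\in R(A)$ if and only if $A-u\in K$.

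If $u\notin C(A)$, then $A-u\in K$. So $G_\prec$ meets $A-u$ for every ${\prec}\in\OO$, and $u\notin C_\OO(A)$ by \eqref{eq:cone}.

If $u\in C(A)$, then $A-u\notin K$. By $\mathrm{R}_4$, no subset of $A-u$ belongs to $K$ either, which means that $\V\setminus(A-u)$ is a transversal of $K$. By $\mathrm{R}_3$ and Lemma~\ref{lem:key}, it includes a transversal $G$ that is a cone. We have $0\notin G$ because $0\in A-u$. We have $\V_{>0}\subseteq G$ because $\{v\}\in K$ for all $v\in\V_{>0}$, by $\mathrm{R}_2$. So $G$ is coherent, ${\prec_G}\in\OO$, and $u\in C_\OO(A)$ by \eqref{eq:cone}.

For the converse, suppose that $C=C_\OO$ for some non-empty $\OO\subseteq\mathbb{O}$. By \eqref{eq:cone}, an option $u\in A$ is rejected from $A$ exactly when $A-u$ meets $G_\prec$ for all ${\prec}\in\OO$. This gives $\mathrm{R}_0$, $\mathrm{R}_2$ and $\mathrm{R}_4$ at once, and $\mathrm{R}_1$ holds because $C(A)\neq\emptyset$. Under the hypothesis of $\mathrm{R}_3$, each of these cones $G_\prec$ contains some $a\in A$ and some $b\in B$, since it does not contain $0$. It then includes $\posi(\{a,b\})$, and so meets every combination of $A$ and $B$.
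\end{proof}

\begin{myexp}
For the choice function of Running Example~\ref{ex:one}, $K$ consists of the finite sets that meet both $G_1$ and $G_2$. Its transversals are the supersets of $G_1$ and the supersets of $G_2$, because a set that omits some $g_1\in G_1$ and some $g_2\in G_2$ misses $\{g_1,g_2\}\in K$. The minimal transversals are therefore the two cones that we started from. Minimality matters: the transversal $G_1\cup G_2$ contains $a$ and $-a$, but not their sum.\hfill$\lozenge$
\end{myexp}

\subsection{Connection with earlier proofs}

The family $K$ is the \emph{set of desirable option sets} of De Bock and De Cooman \cite{dbdc18,dbdc19}. They call a family of finite sets coherent if it is closed under combinations, finite supersets and removal of $0$, contains $\{v\}$ for all $v\in\V_{>0}$, and does not contain $\{0\}$. The substantial half of their representation theorem states that for every finite set $A$ outside such a family, some coherent cone meets all members of the family and misses $A$. This is the result on which the proof in \cite{source} depends. It follows from Lemma~\ref{lem:key} as well, applied to the transversal $\V\setminus(A\cup\{0\})$.

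The original argument, in the appendix of the arXiv version of \cite{dbdc18}, applies Zorn's lemma to coherent families of option sets. One then has to show that a maximal family comes from a single cone. This involves a criterion for being of that form (Lemma~15 there), rules for replacing an option by a larger one (Lemmas~16 and~17), and an operator that removes non-positive options, with a verification that it preserves the axioms (Propositions~18 and~19). The proof in \cite{dbdc19} also works by constructing coherent enlargements of $K$; see Lemma~39 and Theorem~44 in its arXiv version. Campbell-Moore \cite{cm} obtains a representation by filters from a rule that combines any finite number of sets, together with a dominance axiom. Deriving that rule from the binary one takes a double induction \cite[Proposition~3.2]{cm}.

None of these steps occurs above. The family $K$ is never modified, so there is no new family whose coherence must be checked. Only two sets are ever combined, and only once. Non-positive options need no attention, because $0$ is excluded from the start.

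Several ingredients do come from earlier work. Using the coefficients $(1,0)$ and $(0,1)$ to carry options unchanged through a combination is a device of De Bock and De Cooman \cite[Lemma~16 and Proposition~19]{dbdc18}. Moreover, the complement of a minimal transversal is a maximal set that includes no member of $K$. Deriving structure from this kind of maximality is the classical method of Krull and Lindenbaum, which also underlies Scott's completeness theorem for entailment relations \cite{scott}; see \cite{rsw} for an account. Our contribution is the observation that $\mathrm{R}_3$, exactly as it stands, lets this method work directly on sets of options. We are not aware of an earlier proof of Theorem~\ref{th:main} along these lines.\footnote{We have not compared our argument in detail with the proofs in the more abstract frameworks of \cite{things,logic}.}

\section{Conclusion and future work}\label{sec:conc}

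Both theorems of \cite{source} come down to finding a cone that misses $A-u$. For the natural extension, this cone is generated from below by $G\cup\V_{>0}$. For the axiomatic characterisation, it is found from above, as a minimal transversal inside the complement of $A-u$.

Finiteness of the option sets enters Lemma~\ref{lem:key} only to ensure that a minimal transversal exists. It would be interesting to know for which classes of infinite option sets a similarly short argument is available.

\appendix
\section{Necessity of a choice principle}

One might hope to simplify the proof of Theorem~\ref{th:main} further by constructing the orders explicitly. Feferman \cite{feferman} showed that Zermelo--Fraenkel set theory without choice (ZF), if consistent, does not prove that there is a free ultrafilter on $\N$. The following result, which is not used elsewhere in this paper, therefore rules out a proof in ZF alone.

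\begin{appprop}
In ZF, Theorem~\ref{th:main} for the pointwise ordered space $\V$ of bounded real functions on $\N$ implies that there is a free ultrafilter on $\N$.
\end{appprop}
\begin{proof}
For $n\in\N$, let $\prec_n$ be the order of the coherent cone $\{v\colon v(n)>0\}\cup\V_{>0}$. Let $C(A)$ consist of the options that belong to $C_{\prec_n}(A)$ for infinitely many $n$. This set is non-empty because $A$ is finite, so $C$ is a choice function and $\mathrm{R}_1$ holds. The other axioms hold for $R_C$ because they hold for each $\prec_n$ and the intersection of two cofinite sets is cofinite. The theorem thus provides a preference order $\prec$ with $C_\prec(A)\subseteq C(A)$ for all $A\in\Q$.

For $S\subseteq\N$, let $s_S$ equal $1$ on $S$ and $-1$ on its complement $S^c$, and put $\mathcal{U}\coloneqq\{S\subseteq\N\colon0\prec s_S\}$. If $S_1\cup\dots\cup S_k$ is cofinite, then $C$ rejects $0$ from $\{0,s_{S_1},\dots,s_{S_k}\}$, so some $S_j$ belongs to $\mathcal{U}$. Hence $\mathcal{U}$ contains every cofinite set, and at least one of $S$ and $S^c$ for every $S$. It cannot contain both, as $s_S+s_{S^c}=0$. Finally, if $S,T\in\mathcal{U}$ and $S\cap T\subseteq Z\subseteq\N$, then $S^c\cup T^c\cup Z=\N$, which forces $Z\in\mathcal{U}$. So $\mathcal{U}$ is a free ultrafilter.
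\end{proof}

\end{document}
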